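\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Age of Information in Multicast Networks with Two Update Streams: A One-Cycle Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multicast network in which one source serves $n$ nodes with two update streams, and abandons a type I or type II packet once $k_1$ or $k_2$ nodes, respectively, have received it. Buyukates, Soysal and Ulukus found the average age in this network, for at-will generation and for Poisson arrivals, from the first two moments of a geometric random sum of transmission times. We give a simpler proof of both formulas. The area under the age curve during one transmission cycle is a triangle plus a parallelogram, and the base and width of the parallelogram are independent. One mean is a geometric series and the other follows from symmetry. The formulas are proved as almost sure limits for all $n$, $k_1$ and $k_2$, when the link delays of each type are i.i.d., continuous and of finite variance. For shifted exponential delays we also recover the large $n$ limits, and show for every $n$ that the age of one stream is smallest when the other stream has threshold one.
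\end{abstract}

\section{Introduction}
The age of information at a receiver is $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the newest update that the receiver holds at time $t$. Its time average is usually found by cutting the age curve into one piece per successful delivery; see the survey \cite{survey}. When transmissions can fail, each piece covers a random number of attempts, and its mean area involves the second moment of a random sum.

The analysis of multicast networks has followed this route. Reference \cite{ZSY} treats a source that moves on to a new update when the earliest $k$ of $n$ nodes have the current one. Reference \cite{multihop} adds exogenous arrivals and further hops, and reference \cite{deadline} adds deadlines. Reference \cite{BSU} lets two streams share the network. Its main results, \cite[Theorems 1 and 2]{BSU}, give the exact average age under at-will generation and under Poisson arrivals. Their derivation needs two moments of the geometric number of cycles between deliveries, the conditional law of a failed cycle, the conditional delay of a delivered packet, and the second moment of the random sum, which is expanded into four terms in the first model and eight in the second. In related single-receiver models, reference \cite{GAU} obtains such a second moment by differentiating a generating function twice, and reference \cite{WJ} obtains it by conditioning on the first attempt.

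In this work, we prove both theorems of \cite{BSU} for arbitrary continuous link delays of finite variance, which include the shifted exponential delays assumed there. We cut the age curve at every transmission, successful or not, and obtain
\begin{align*}
\text{average age}=\frac{E[Y^2]}{2E[Y]}+\frac{E[W]}{q},
\end{align*}
where $Y$ is the length of a cycle, $W$ is the part of it that a given node spends waiting, and $q>0$ is the probability that the cycle updates this node. None of the four ingredients listed above is used, and the same identity serves both arrival models. The only outside result in its proof is the ergodic theorem for i.i.d.\ sequences. It justifies replacing a time average by a ratio of means, a step that \cite{BSU} takes for granted.

Several parts of this argument have precedents. The closest is \cite[Section III-B]{ZSY}, which splits the area of a cycle in the same way when there is one stream and $k=n$, so that no cycle fails; for $k<n$ that paper turns to random sums. Reference \cite{Zhu} cuts the age curve at transmission attempts in slotted random access, and weights the pieces by the probabilities of runs of failures. For a preemptive queue with service times independent of the arrivals, reference \cite{KKZ} uses Palm calculus to decompose the stationary age into two summands, whose means have the form displayed above. The series (\ref{series}) below is the usual stationary solution of a random affine recursion \cite{Vervaat}, and (\ref{ttt}) is the total time on test of life testing \cite{ES}. Our contribution is to observe that the one-cycle argument tolerates both failures and arbitrary dependence within a cycle, and therefore settles the multicast problem directly.

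\section{System Model and Age Metric}\label{model}
We use the network of \cite{BSU}. A source sends one time-stamped update at a time over $n$ links. The update has type I with probability $p_1>0$ and type II with probability $p_2=1-p_1$. Its link delays are i.i.d.\ variables $X_1,\dots,X_n$ for type I, and i.i.d.\ variables $\tilde X_1,\dots,\tilde X_n$ for type II. Types and delays are drawn independently for each update. Delays are positive, with continuous distributions and finite second moments. Let $X_{i:n}$ be the $i$th smallest of $X_1,\dots,X_n$, and define $\tilde X_{i:n}$ likewise.

Fix thresholds $k_1,k_2\in\{1,\dots,n\}$. A type I transmission stops after time $X_{k_1:n}$ and a type II transmission after time $\tilde X_{k_2:n}$. Copies that have not arrived by then are lost. We write
\begin{align}
x=E[X_{k_1:n}],\qquad \tilde x=E[\tilde X_{k_2:n}].
\end{align}
Under \emph{at-will generation}, a new update is created at the instant a transmission stops. Under \emph{exogenous arrivals}, updates are created by an independent Poisson process of rate $\mu$. An arrival is sent at once if the source is idle, and is dropped otherwise.

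The nodes are exchangeable, so we follow node 1. Let $\Delta_I(t)$ be $t$ minus the time stamp of the newest type I update that it has received up to and including time $t$. The initial age is any finite number. We seek
\begin{align}
\Delta_I=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_I(t)\,dt, \label{metric}
\end{align}
and the almost sure existence of this limit is part of what we prove. If $p_2>0$, exchanging the two types gives the corresponding results for the type II age $\Delta_{II}$.

\section{Age Analysis}
\subsection{At-will Update Generation}\label{atwill}
Let $0=T_0<T_1<\cdots$ be the instants at which transmissions start, so that update $j$ has time stamp $T_j$. Cycle $j$ runs from $T_j$ to $T_{j+1}$ and has length $Y_j$. If update $j$ has type I and reaches node 1, we call the cycle successful, set $B_j=1$, and let $T_j+W_j$ be the delivery time. Otherwise we set $B_j=0$ and $W_j=Y_j$. In both cases $0<W_j\le Y_j$. We drop the index for a generic cycle.

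We use Birkhoff's ergodic theorem in the following form \cite[Chapter 6]{Durrett}. If $(\xi_j)_{j\in\mathbb Z}$ is i.i.d., $f$ is measurable and $A_j=f(\xi_j,\xi_{j-1},\dots)$ is integrable, then $\frac1N\sum_{j=0}^{N-1}A_j\to E[A_0]$ almost surely.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.4cm,y=0.72cm,font=\footnotesize]
\fill[black!8] (0,0)--(2,0)--(2,2)--cycle;
\fill[black!8] (2,0)--(4.5,0)--(4.5,2.5)--cycle;
\fill[black!28] (0,0)--(2,2)--(2,3)--(0,1)--cycle;
\fill[black!28] (2,0)--(3.2,1.2)--(3.2,4.2)--(2,3)--cycle;
\draw[->] (0,0)--(4.9,0) node[right]{$t$};
\draw[->] (0,0)--(0,4.2) node[above]{$\Delta_I(t)$};
\draw[very thick] (0,1)--(3.2,4.2)--(3.2,1.2)--(4.5,2.5);
\draw[dashed] (2,0)--(2,3);
\draw[dashed] (4.5,0)--(4.5,2.5);
\draw[<->] (2,2.1)--(3.2,2.1) node[midway,above]{$W_{j+1}$};
\node[left] at (0,1) {$a_j$};
\node[below] at (0,0) {$T_j$};
\node[below] at (2,0) {$T_{j+1}$};
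\node[below] at (4.5,0) {$T_{j+2}$};
\end{tikzpicture}
\caption{A failed cycle followed by a successful one. Each contributes a triangle (light) and a parallelogram (dark). The vertical base of the parallelogram is the age inherited from earlier cycles.}
\label{fig:cycle}
\end{figure}

\begin{lemma}\label{cycle}
Suppose that the triples $(Y_j,B_j,W_j)$ are i.i.d., with $E[Y^2]<\infty$ and $q=\Pr[B=1]>0$. The entries of a triple may be dependent. Then, almost surely,
\begin{align}
\Delta_I=\frac{E[Y^2]}{2E[Y]}+\frac{E[W]}{q}. \label{key}
\end{align}
\end{lemma}
\begin{IEEEproof}
Extend the i.i.d.\ cycles to all $j\in\mathbb Z$, as if the network had always been running. Almost surely, there are successes in both directions of time. The extension changes the age only until the first delivery after time $0$, so it does not affect (\ref{metric}).

Let $a_j=\Delta_I(T_j)$. At time $T_j+s$ in cycle $j$, the age is $s+a_j$ if $s<W_j$, and $s$ otherwise. The area under the age curve in this cycle is therefore (see Fig.~\ref{fig:cycle})
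\begin{align}
A_j=\tfrac12Y_j^2+a_jW_j. \label{area}
\end{align}
An earlier cycle $i$ adds its length to $a_j$ exactly when all cycles strictly between $i$ and $j$ fail. That is,
\begin{align}
a_j=\sum_{i<j}Y_i\prod_{i<l<j}(1-B_l). \label{series}
\end{align}
The factors in each term belong to different cycles, so $E[a_j]=E[Y]\sum_{m\ge0}(1-q)^m=E[Y]/q$. Since $a_j$ involves only earlier cycles, it is independent of $W_j$. Hence
\begin{align*}
E[A_j]=\tfrac12E[Y^2]+E[Y]E[W]/q<\infty.
\end{align*}

By the ergodic theorem, $\frac1N\sum_{j=0}^{N-1}A_j\to E[A_0]$ and $T_N/N\to E[Y]$ almost surely. For $T_N\le\tau<T_{N+1}$, the average in (\ref{metric}) lies between $\sum_{j=0}^{N-1}A_j/T_{N+1}$ and $\sum_{j=0}^{N}A_j/T_N$. Both tend to $E[A_0]/E[Y]$, which is (\ref{key}).
\end{IEEEproof}

It remains to evaluate $E[W]$. This gives \cite[Theorem 1]{BSU}.

\begin{theorem}\label{thm1}
In the network of Section~\ref{model} with at-will generation, almost surely,
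\begin{align}
\Delta_I={}&\frac1{k_1}\sum_{i=1}^{k_1}E[X_{i:n}]
+\frac{p_1E[X_{k_1:n}^2]+p_2E[\tilde X_{k_2:n}^2]}{2(p_1x+p_2\tilde x)}\nonumber\\
&+\frac{p_1(n-k_1)x+p_2n\tilde x}{p_1k_1}. \label{res1}
\end{align}
\end{theorem}
\begin{IEEEproof}
The cycles are i.i.d., and $q=p_1k_1/n$ by symmetry. A type II cycle has $Y=W=\tilde X_{k_2:n}$. A type I cycle has $Y=X_{k_1:n}$ and $W=\min(X_1,X_{k_1:n})$. Thus $E[Y^2]$ is finite, and $E[Y^2]/(2E[Y])$ is the second term of (\ref{res1}). In a type I cycle, the waiting times of the $n$ nodes have equal means and add up to
\begin{align}
\sum_{i=1}^n\min(X_i,X_{k_1:n})=\sum_{i=1}^{k_1}X_{i:n}+(n-k_1)X_{k_1:n}. \label{ttt}
\end{align}
Consequently,
\begin{align}
E[W]=\frac{p_1}{n}\Big(\sum_{i=1}^{k_1}E[X_{i:n}]+(n-k_1)x\Big)+p_2\tilde x. \label{EW}
\end{align}
Dividing by $q$ gives the other two terms of (\ref{res1}), and Lemma~\ref{cycle} completes the proof.
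\end{IEEEproof}

To obtain the expression printed in \cite{BSU}, multiply the numerator and denominator of the last term of (\ref{res1}) by $p_1x+p_2\tilde x$. The numerator becomes
\begin{align*}
p_2^2n\tilde x^2+p_1p_2(2n-k_1)x\tilde x+p_1^2(n-k_1)x^2.
\end{align*}
The case $p_1=1$ is \cite[Theorem 2]{ZSY}.

The rest of this subsection draws consequences for shifted exponential delays. Here $X_i-c$ and $\tilde X_i-\tilde c$ are exponential with rates $\lambda$ and $\tilde\lambda$, for constants $c,\tilde c\ge0$. Put $X_{0:n}=c$. By memorylessness, the scaled gaps $G_i=(n-i+1)(X_{i:n}-X_{i-1:n})$ are i.i.d.\ exponential with rate $\lambda$. Writing $v=\mathrm{Var}[X_{k_1:n}]$, we get
\begin{align}
x=c+\sum_{i=n-k_1+1}^{n}\frac1{\lambda i},\qquad
v=\sum_{i=n-k_1+1}^{n}\frac1{(\lambda i)^2}, \label{order}
\end{align}
and similarly for $\tilde x$ and $\tilde v=\mathrm{Var}[\tilde X_{k_2:n}]$.

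\begin{corollary}\label{cor1}
With at-will generation and shifted exponential delays,
\begin{align}
\Delta_I={}&\frac1\lambda+\frac{n(p_1c+p_2\tilde x)}{p_1k_1}\nonumber\\
&+\frac{p_1(x^2+v)+p_2(\tilde x^2+\tilde v)}{2(p_1x+p_2\tilde x)}. \label{exact1}
\end{align}
If $n\to\infty$ and $k_i/n\to\alpha_i\in(0,1)$ for $i=1,2$, then
\begin{align}
\Delta_I\to\frac1\lambda+\frac{p_1c+p_2\delta_2}{p_1\alpha_1}
+\frac{p_1\delta_1^2+p_2\delta_2^2}{2(p_1\delta_1+p_2\delta_2)}, \label{lim1}
\end{align}
where $\delta_1=c-\log(1-\alpha_1)/\lambda$ and $\delta_2=\tilde c-\log(1-\alpha_2)/\tilde\lambda$.
\end{corollary}
\begin{IEEEproof}
The sum (\ref{ttt}) equals $nc+G_1+\dots+G_{k_1}$, so its mean is $nc+k_1/\lambda$. Using this in (\ref{EW}) and (\ref{key}) gives (\ref{exact1}). By (\ref{order}), $x\to\delta_1$, $\tilde x\to\delta_2$ and $v,\tilde v\to0$, which gives (\ref{lim1}).
\end{IEEEproof}

The limit (\ref{lim1}) is a rearrangement of \cite[Corollary 1]{BSU}, and shows that the age stays bounded as the network grows. Because (\ref{exact1}) is exact, we can also drop the large $n$ assumption from \cite[Lemma 1]{BSU}.

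\begin{lemma}\label{mono}
With at-will generation, shifted exponential delays and $0<p_1<1$, the age $\Delta_I$ is strictly increasing in $k_2$ for every $n$ and $k_1$. In particular, $k_2=1$ minimizes it.
\end{lemma}
\begin{IEEEproof}
Raising $k_2$ raises $\tilde x$ and $\tilde v$. In (\ref{exact1}), move $\tilde x$ to its new value first, and then $\tilde v$. The second move clearly increases (\ref{exact1}). By (\ref{order}), $v\le x^2$ and $\tilde v\le\tilde x^2$ throughout the first move. With $D=p_1x+p_2\tilde x$, the derivative of (\ref{exact1}) in $\tilde x$ is therefore at least
\begin{align*}
p_2\Big(\frac1{p_1}-\frac{p_1x^2}{D^2}+\frac{\tilde x}{D}-\frac{p_2\tilde x^2}{D^2}\Big).
\end{align*}
This is positive because $p_1x<D$ and $p_2\tilde x<D$.
\end{IEEEproof}

\subsection{Exogenous Update Arrivals}
A cycle now consists of a transmission followed by an idle period $Z$. By memorylessness, $Z$ is exponential with mean $z=1/\mu$, and is independent of the transmission and of earlier cycles. Let $(Y',B,W')$ be the triple of Section~\ref{atwill}, which describes the transmission alone, and keep $q=p_1k_1/n$. The next theorem is \cite[Theorem 2]{BSU} in reduced form.

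\begin{theorem}\label{thm2}
In the network of Section~\ref{model} with Poisson arrivals, almost surely,
\begin{align}
\Delta_I={}&\frac1{k_1}\sum_{i=1}^{k_1}E[X_{i:n}]
+\frac{E[(Y'+Z)^2]}{2E[Y'+Z]}\nonumber\\
&+\frac{p_1(n-k_1)x+p_2n\tilde x}{p_1k_1}+\frac{(1-q)z}{q}. \label{res2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Node 1 waits through the idle period exactly when the cycle fails. The cycles are thus i.i.d.\ with $Y=Y'+Z$ and $W=W'+(1-B)Z$. Hence $E[W]$ is (\ref{EW}) plus $(1-q)z$, and Lemma~\ref{cycle} applies.
\end{IEEEproof}

We now check that (\ref{res2}) agrees with the expression printed in \cite{BSU}. This is only algebra, and is not needed to compute the age. Put $\rho=1-q$, and let $M$ be geometric on $\{1,2,\dots\}$ with parameter $q$. Let $\bar Y$, with mean $y$, be the mixture of $X_{k_1:n}$ and $\tilde X_{k_2:n}$ with weights $(p_1-q)/\rho$ and $p_2/\rho$; take $\bar Y=0$ if $\rho=0$. The formula of \cite{BSU} is $\frac1{k_1}\sum_{i=1}^{k_1}E[X_{i:n}]+s_2/(2s_1)$, where the two moments of its random sum are
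\begin{align*}
s_1={}&x+E[M-1]y+E[M]z,\\
s_2={}&E[X_{k_1:n}^2]+E[M-1](2xy+\mathrm{Var}[\bar Y])\\
&+E[M](2xz+\mathrm{Var}[Z])+E[(M-1)^2]y^2\\
&+2E[M^2-M]yz+E[M^2]z^2.
\end{align*}
Substitute $E[M]=1/q$ and $E[M^2]=(1+\rho)/q^2$, and note that $Y'$ is distributed as the mixture of $X_{k_1:n}$ and $\bar Y$ with weights $q$ and $\rho$. This gives $qs_1=qx+\rho y+z=E[Y]$ and
\begin{align*}
qs_2={}&qE[X_{k_1:n}^2]+\rho E[\bar Y^2]+E[Z^2]+2x(\rho y+z)\\
&+\frac{2\rho}{q}(\rho y^2+2yz+z^2)\\
={}&E[Y^2]+\frac{2\rho}{q}(y+z)(qx+\rho y+z).
\end{align*}
Therefore $s_2/(2s_1)=E[Y^2]/(2E[Y])+\rho y/q+\rho z/q$. Since $\rho y=(p_1-q)x+p_2\tilde x$, these are the last three terms of (\ref{res2}).

\begin{corollary}\label{cor2}
With Poisson arrivals and shifted exponential delays,
\begin{align}
\Delta_I={}&\frac1\lambda+\frac{n(p_1c+p_2\tilde x+z)}{p_1k_1}-z+\frac{E[Y^2]}{2E[Y]}, \label{exact2}
\end{align}
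where $E[Y]=p_1x+p_2\tilde x+z$ and
\begin{align*}
E[Y^2]=p_1\big((x+z)^2+v\big)+p_2\big((\tilde x+z)^2+\tilde v\big)+z^2.
\end{align*}
If $n\to\infty$ and $k_i/n\to\alpha_i\in(0,1)$ for $i=1,2$, then $\Delta_I$ tends to the value of (\ref{exact2}) at $k_1/n=\alpha_1$, $x=\delta_1$, $\tilde x=\delta_2$ and $v=\tilde v=0$.
\end{corollary}
\begin{IEEEproof}
Insert the mean $nc+k_1/\lambda$ of (\ref{ttt}) into (\ref{res2}), and take limits with (\ref{order}).
\end{IEEEproof}

This limit is the one in \cite[Corollary 2]{BSU}. Finally, Lemma~\ref{mono} also holds under Poisson arrivals. Up to terms that do not depend on $k_2$, (\ref{exact2}) is (\ref{exact1}) with $z$ added to both means and $z^2$ added to both variances. Each variance is still at most the square of the corresponding mean, so the same proof applies.

\end{document}
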